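# Nested or Disjoint: Non-Monotonic Feature Selection on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature selection method is monotonic if the subsets it returns for different budgets are nested. Constructed examples show that best subsets need not be nested. We ask what happens on typical data. Our model has $N$ examples in two balanced classes and $d$ independent Gaussian features with weak random mean shifts. We assume that $\log(d/N)$ tends to infinity and is $o(N/\log N)$, and that budgets are fixed multiples of $N/\log(d/N)$.

For criteria that depend regularly on the distribution of linear scores and exhaust their budget, we prove a dichotomy. Near-optimal subsets for two budgets either can be chosen nested, or must be asymptotically disjoint. The second case holds for support vector machines whenever the limiting optimum is finite. It also holds for every ridge-regularized convex loss with a negative derivative at zero and at most quadratic growth.

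We further characterize the values that one ranking can attain at finitely many budgets. For fixed accuracy and known signal level, all of them are attained in linear time. Finally, for the soft-margin criterion with a positive diagonal term, selection by multiple kernel learning has the same limiting objective as ranking by correlation, and is strictly suboptimal.

## 1. Introduction

Given a budget $m$ and a criterion $Q$ to be minimized, feature selection asks for

$$\min_S\ Q(S)\quad\text{s.t.}\quad |S|=m. \tag{1}$$

Many methods order the features once and return the first $m$. Correlation filters and recursive feature elimination (Guyon et al., 2002) are examples. Xu et al. (2009) call such methods *monotonic* and argue that the scores of the features should depend on $m$. They take $Q$ to be the objective of a support vector machine (SVM), relax (1) to a multiple kernel learning (MKL) problem, and round the solution.

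Their argument for non-monotonic selection rests on an example with three features. Earlier examples are due to Cover (1974), and Cover and Van Campenhout (1977) realized every ordering of subsets that is compatible with inclusion. In the other direction, nested solutions have worst-case guarantees under structural assumptions (Das & Kempe, 2011; Bernstein et al., 2022). These results leave open whether non-monotonicity is exceptional or typical.

Work on random data has mostly concerned one optimization problem at a time. Xu et al. (2025) estimate the capacity of a perceptron with variable selection by the replica method. Bickel et al. (2018) study the distributions of projections of Gaussian data, including sparse projections. Montanari and Zhou (2024) and Huang et al. (2026) study which dense projections can be found efficiently when $d$ is proportional to $N$. To our knowledge, the relation between optimal subsets of different sizes has not been determined in such models.

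We determine it in the Gaussian model (2)–(3) below, for budgets that differ by a constant factor.

- **Nested or disjoint.** Under a regularity condition, and when both budgets are exhausted, near-optimal subsets can be nested if one optimal score distribution is a Gaussian smoothing of the other. Otherwise all near-optimal subsets for the two budgets are asymptotically disjoint (Theorem 6).
- **Margin criteria give disjoint subsets.** This holds for the SVM whenever its limiting optimum is finite, even if its parameters change with the budget. It also holds for logistic and ridge regression with a fixed penalty (Theorem 8).
- **The power of rankings.** The values attainable by one ranking are described exactly by entropy inequalities (Theorem 4). For hard margins on pure noise, a small gain in margin costs about $1.67$ times as many additional features if an optimal subset must be kept (Theorem 10).
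- **The MKL relaxation.** For finite $C$ and positive $\tau$ in (6), the algorithm of Xu et al. (2009) has the same limiting objective as a monotonic filter (Theorem 11).

Several ideas come from information theory. Our smoothing condition is an analogue of the Markov condition for successive refinement (Equitz & Cover, 1991). The entropy inequalities resemble those for multiple descriptions (El Gamal & Cover, 1982), and we attain them by rate splitting (Rimoldi & Urbanke, 1996). Greedy selection from fresh batches of Gaussian columns is known to be optimal and successively refinable for squared error (Venkataramanan et al., 2014). It has also been used to steer diffusions (Ohayon et al., 2025). We steer with the drift of Föllmer (1985); see also Lehec (2013). The case of one budget serves only as a benchmark. Our contribution concerns two or more budgets.

Section 2 develops the general theory. Section 3 applies it to margin criteria, and Section 4 concludes.

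## 2. Monotonic Feature Selection via Relative Entropy

We first describe the joint distributions of scores that disjoint groups of features can produce. We then characterize rankings and prove the dichotomy.

Let $y\in\{\pm1\}^N$ have $N/2$ entries of each sign. Write $e$ for the all-ones vector and $\circ$ for the entrywise product. The $i$th feature is

$$x_i=N^{-1/2}(\theta_i y+\varepsilon_i),\qquad \theta_i\sim\mathcal N(0,\sigma^2/N),\quad \varepsilon_i\sim\mathcal N(0,I_N), \tag{2}$$

with all variables independent. The constant $\sigma\ge0$ is known, and $\sigma=0$ is pure noise. Put $\kappa=\sqrt{1+\sigma^2}$ and $A=I+(\kappa-1)ee^\top/N$. The vectors $g_i=\sqrt N A^{-1}(y\circ x_i)$ are the columns of a standard Gaussian matrix $G\in\mathbb R^{N\times d}$. Throughout, $N\to\infty$ and

$$L=\log(d/N)\to\infty,\qquad L=o(N/\log N),\qquad m(t)=\lfloor tN/L\rfloor . \tag{3}$$

We also call $t$ the budget. "With high probability" means with probability tending to one. For $p=O(N/L)$ we have

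$$\log\binom dp\le pL+p\log(eN/p)=pL+o(N). \tag{4}$$

A *law* is a distribution of $(Y,Z)\in\{\pm1\}\times\mathbb R^q$ with $Y$ uniform. Under the reference law $\pi$, the vector $Z$ is standard normal and independent of $Y$. We call $H(\mu)=\mathrm{KL}(\mu\|\pi)$ the entropy of $\mu$, and take densities with respect to $\pi$. The sets $\{H\le t\}$ are weakly compact and have bounded second moments. We write $W_2$ for the quadratic Wasserstein distance, and $\phi,\Phi$ for the standard normal density and distribution function.

Our algorithms consist of *rounds*. A round receives $a\in\mathbb R^N$, an integer $p$, and a batch of features that have not yet been inspected. Let $\hat a=a/\|a\|$, or $\hat a=e/\sqrt N$ if $a=0$. The round selects the $p$ features in the batch with the largest scores $g_i^\top\hat a$, and returns their normalized sum $v=p^{-1/2}\sum g_i$.

**Lemma 1.** *Let $T=v^\top\hat a$. Then $v=\xi+(T-\zeta)\hat a$, where, conditionally on earlier rounds, $\xi\sim\mathcal N(0,I_N)$ and $\zeta\sim\mathcal N(0,1)$. If the batch contains a fixed positive fraction of the features, $\|a\|=O(\sqrt N)$, and $p=\lfloor\|a\|^2/(2L)\rfloor+1$, then $\|v-\xi-a\|=o_P(\sqrt N)$.*

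*Proof.* The selection is independent of the components of the features orthogonal to $\hat a$. Adding $\zeta\hat a$, with an auxiliary normal variable $\zeta$, to the orthogonal component of $v$ gives $\xi$.

The variable $T$ is a maximum of at most $\binom dp$ standard normals. By (4), $T\le\|a\|+o_P(\sqrt N)$. For fixed $\eta\in(0,1)$, the number of scores above $\sqrt{2(1-\eta)L}$ is binomial with mean much larger than $N$, whereas $p=o(N)$. Hence $T\ge\sqrt{2(1-\eta)pL}\ge\sqrt{1-\eta}\,\|a\|$ with high probability. ∎

A *frame* is a matrix $U\in\mathbb R^{d\times q}$ with orthonormal columns, divided into $k$ groups. The columns in group $j$ are supported in a set $T_j$, and these sets are disjoint. Let $\mu_U$ be the empirical law of the $N$ pairs $(y_n,\text{ row }n\text{ of }GU)$. For $J\subseteq[k]$, let $H_J(\mu)$ be the entropy of the marginal on $Y$ and the groups in $J$. Given $s_1,\dots,s_k\ge0$, consider the inequalities

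$$H_J(\mu)\le s(J):=\sum_{j\in J}s_j\qquad\text{for all }J\subseteq[k]. \tag{5}$$

**Theorem 2.** *(a) There are sets $\mathcal E_N$ of matrices, with $P(G\in\mathcal E_N)\to1$, having the following property. Along any subsequence of $N$, take matrices in $\mathcal E_N$ and frames with fixed numbers of columns in each group and $\limsup|T_j|L/N\le s_j$. Then the laws $\mu_U$ have bounded second moments, and every weak limit satisfies (5).*

*(b) Let $\mu$ satisfy (5), and fix $\epsilon>0$. An algorithm using $O(Nd)$ operations finds, with high probability, a frame with $|T_j|\le(s_j+\epsilon)N/L$ and $W_2(\mu_U,\mu)\le\epsilon$. It inspects at most half of the features.*

An evaluation of a fixed smooth function, independent of $N$ and $d$, counts as one operation.

*Proof.* (a) Fix $t>0$. Gaussian concentration of the operator norm and (4) give a constant $K_t$ such that, with high probability,

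$$\|G_S\|_{\rm op}\le K_t\sqrt N\qquad\text{for all }|S|\le m(t).$$

Fix a bounded Lipschitz function $\chi$ and $\eta>0$. For a fixed $U$, the rows of $GU$ are independent standard normal vectors. Since the labels are balanced, $\mathbb E\exp(N\int\chi\,d\mu_U)\le(\int e^\chi d\pi)^N$. Therefore

$$\int\chi\,d\mu_U\le t+\eta+\log\int e^\chi d\pi$$

fails with probability at most $e^{-(t+\eta)N}$.

There are at most $e^{tN+o(N)}$ supports of size $m(t)$. On each, the matrices with $q$ orthonormal columns have a Frobenius $\delta$-net of size $e^{o(N)}$, for any fixed $\delta$. Moving $U$ by $\delta$ changes the left side by at most $K_t\delta\operatorname{Lip}(\chi)$. Thus, with high probability, the inequality holds with $2\eta$ for all $U$ having at most $m(t)$ nonzero rows.

Let $q$ range over the integers, $t,\eta$ over the positive rationals, and $\chi$ over a countable family that suffices in the Donsker–Varadhan formula

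$$H(\mu)=\sup_\chi\Big\{\int\chi\,d\mu-\log\int e^\chi d\pi\Big\}.$$

A diagonal argument gives $\mathcal E_N$ on which each of these inequalities, and each operator norm bound, holds for all large $N$. Apply them to the columns belonging to the groups in $J$.

(b) *Regularization.* Clip the density $f$ of $\mu$ to $[1/n,n]$, mollify it, and normalize it for each label. Before normalization, each marginal of the clipped density is at most the corresponding marginal of $f$ plus one. Dominated convergence shows that these operations can be made to change every $H_J$, and the law in $W_2$, arbitrarily little. After slightly increasing the $s_j$, we may therefore assume that $f$ is bounded above and away from zero, and has bounded derivatives of all orders.

Let $B_j$ be independent Brownian motions, one for each group, with the dimensions of the groups. For $u\in[0,1]^k$, write $B(u)=(B_j(u_j))_j$ and set

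$$F(u,y,z)=\mathbb E f\big(y,z+B(\mathbf 1)-B(u)\big),\qquad \mathcal H(u)=\mathbb E\,(F\log F)(u,Y,B(u)).$$

The function $\mathcal H$ is continuous, and is nondecreasing by Jensen's inequality. Also $\mathcal H(0)=0$ and $\mathcal H(\mathbf 1_J)=H_J(\mu)$.

*Rate splitting.* Let $u^J$ be $u$ with its coordinates in $J$ raised to one. Suppose that $\mathcal H(u^J)-\mathcal H(u)\le s(J)$ for all $J\subseteq I$. We claim that there is a path from $u$ to $u^I$, made of finitely many increasing axis-parallel segments, on which the total increase of $\mathcal H$ in direction $j$ is at most $s_j$.

Use induction on $|I|$, the empty case being trivial. Choose $i\in I$, raise $u_i$, and subtract the increase of $\mathcal H$ from $s_i$. The inequalities with $i\in J$ are unchanged. Stop at the largest $u_i\le1$ for which the other inequalities hold.

If $u_i=1$, apply induction to $I\setminus\{i\}$. Otherwise equality holds for some nonempty $J\not\ni i$. Apply induction first to $J$, and then to $I\setminus J$ starting from $u^J$. The second application is valid because, for $J'\subseteq I\setminus J$,

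$$\mathcal H(u^{J\cup J'})-\mathcal H(u^J)\le s(J\cup J')-s(J)=s(J').$$

This proves the claim. We obtain a path $u(\lambda)$ from $0$ to $\mathbf 1$, parametrized by length.

*The drift.* Put $X_\lambda=B(u(\lambda))$ and change the measure by the density $f(Y,X_k)$. Then $(Y,X_k)$ has law $\mu$. By Girsanov's theorem, the group $j$ that is moving satisfies

$$dX^j=\nabla_j\log F(u(\lambda),Y,X)\,d\lambda+d\widetilde B^j,$$

where $\widetilde B$ is Brownian and independent of $Y$. By Itô's formula, the increase of $\mathcal H$ on a segment is $\frac12\mathbb E\int\|\nabla_j\log F\|^2d\lambda$.

The drift is bounded and Lipschitz. Hence the Euler scheme, on a sufficiently fine fixed grid containing the corners of the path, approximates the terminal law in $W_2$ and each of these integrals arbitrarily well. Algorithm 1 simulates this scheme.

> **Algorithm 1.** Selecting groups of features for a target law
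>
> **Input:** $G$, $y$, the function $F$, and the path with its grid.
>
> - Set $U=0$. Divide half of the features into equal batches, one per round.
> - At each grid step, let $u$ be its starting point, $\Delta$ its length, and $z_n$ the $n$th row of $GU$ at its start.
> - For each column $c$ of the moving group, set $a_n=\sqrt\Delta\,\partial_c\log F(u,y_n,z_n)$. Run a round with $p=\lfloor\|a\|^2/(2L)\rfloor+1$, and give the selected features weight $\sqrt{\Delta/p}$ in column $c$.

The final columns have disjoint supports and unit norm. By Lemma 1, a round adds $\sqrt\Delta(a+\xi)$ to a column of $GU$, up to an error of norm $o_P(\sqrt N)$. There are finitely many rounds and the drift is Lipschitz. So the rows of $GU$ differ by $o_P(1)$ in mean square from $N$ independent Euler trajectories with the given labels.

The law of large numbers now gives the $W_2$ bound. Group $j$ uses at most $\sum(\|a\|^2/(2L)+1)$ features, summed over its rounds. With high probability this is at most $(s_j+\epsilon)N/L$. ∎

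We now introduce criteria. For a function $\Psi$ on laws with $q=1$, put

$$Q(S)=\inf\{\Psi(\mu_w):\|w\|=1,\ \operatorname{supp}w\subseteq S\}.$$

We call $\Psi$ *regular* if the following hold at every law $\nu$ of finite entropy.

- **(R1)** $\liminf\Psi(\nu_n)\ge\Psi(\nu)$ whenever $\nu_n\to\nu$ weakly with bounded second moments.
- **(R2)** $\Psi$ is finite and $W_2$-continuous at $\nu$.

The criterion of Xu et al. (2009), with $C>0$ and $\tau\ge0$, is

$$\omega(S)=\max_{0\le\alpha\le C,\ \alpha^\top y=0}\ 2e^\top\alpha-\tau\|\alpha\|^2-\sum_{i\in S}\big(x_i^\top(\alpha\circ y)\big)^2. \tag{6}$$

Its primal problem minimizes $\|w\|^2$ plus the sum of the losses $\ell(u)=\sup_{0\le\alpha\le C}\{2\alpha(1-u)-\tau\alpha^2\}$. Writing the weight vector as $r\sqrt N$ times a unit vector gives $\omega(S)=NQ(S)$ for

$$\Psi_\ell(\nu)=\min_{r\ge0,\ b}\ r^2+\mathbb E_\nu\,\ell\big(r(Z+(\kappa-1)\mathbb E_\nu Z)+Yb\big). \tag{7}$$

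More generally, we call (7) a *ridge criterion* if $\ell\ge0$ is finite and convex, grows at most quadratically, and has a derivative $\ell'(0)<0$. This includes the logistic and square losses. It includes (6) except when $C=\infty$ and $\tau=0$. That case is the *hard-margin criterion*, where $\ell$ is zero on $[1,\infty)$ and infinite elsewhere.

Bounds on (7) and on the second moment bound $r$. They also bound $b$, by Jensen's inequality within each class. Fatou's lemma therefore gives (R1) for both types of criterion. For ridge criteria, quadratic growth gives (R2). We call a criterion *admissible* if it is regular or is the hard-margin criterion. The next lemma replaces (R2) in the latter case.

**Lemma 3.** *For every $\delta\in(0,1)$ there is $\epsilon>0$ with the following property. Suppose that $\|(\gamma e-z)_+\|^2\le\epsilon N$, and that a fixed positive fraction of the features is independent of $z$. With high probability, $O(Nd)$ operations find $w'$, supported on at most $\delta N/L$ of these features, such that $\|w'\|\le\delta$ and $z+AGw'\ge(\gamma-\delta)e$.*

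*Proof.* Use $n=\lceil\log_2\log N\rceil$ rounds, and give round $i$ a fraction $2^{-i}$ of the available features. For a constant $\eta\le\delta$ to be chosen, set

$$p_i=\lfloor\delta2^{-i}N/L\rfloor,\quad R_i=\sqrt{\delta2^{-i}N},\quad \eta_i=\eta4^{-i},\quad\gamma_i=\gamma-\delta(1-2^{-i}).$$

Let $z_0=z$ and $a_i=(\gamma_ie-z_i)_+$. Round $i$ receives $(a_{i-1},p_i)$, and we set $z_i=z_{i-1}+\eta_iAv$. The resulting $w'$ has the required norm and support size.

We show inductively that $\|a_{i-1}\|\le\eta_iR_i$. This holds initially with $\epsilon=\eta^2\delta/32$. By (3), $p_i\to\infty$ uniformly for $i\le n$. Except with probability $e^{-\Omega(N/\log N)}$, all selected scores exceed $\sqrt{1.5L}$ and $\zeta\le R_i/10$. In that event $T-\zeta\ge R_i$. Since $A\hat a\ge\hat a$ entrywise when $\hat a\ge0$, we obtain $z_i\ge\gamma_{i-1}e+\eta_iA\xi$. Hence

$$a_i\le\eta_i\big(-A\xi-(\delta2^i/\eta)e\big)_+. \tag{8}$$

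The entries of $A\xi$ have variance at most two for large $N$. The positive part in (8) thus has expected squared norm at most $2N\exp(-\delta^24^i/(4\eta^2))$. Choose $\eta$ so that this is at most $R_{i+1}^2/64$ for every $i\ge1$.

The norm of that positive part is $\kappa$-Lipschitz in $\xi$. It therefore exceeds $R_{i+1}/4$ with probability $e^{-\Omega(N/\log N)}$. This completes the induction, and the failure probabilities sum to $o(1)$.

In the last round, $\delta2^n/\eta\ge\log N$, while $\|A\xi\|_\infty\le3\sqrt{\log N}$ with high probability. So (8) gives $a_n=0$. ∎

Fix budgets $0=t_0<t_1<\dots<t_k$ and admissible criteria $\Psi_1,\dots,\Psi_k$. Call $(v_1,\dots,v_k)\in\mathbb R^k$ *attainable* if there are

- a law $\mu$ on $\{\pm1\}\times(\mathbb R^k)^k$ satisfying (5) with $s_j=t_j-t_{j-1}$, and
- unit vectors $c_j$, vanishing outside the first $j$ groups, such that $\Psi_j(\operatorname{Law}_\mu(Y,c_j^\top Z))\le v_j$.

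**Theorem 4.** *If $(v_j)$ is attainable, then for every fixed $\epsilon>0$ an $O(Nd)$ algorithm finds, with high probability, sets $S_1\subseteq\dots\subseteq S_k$ with*

$$|S_j|\le m(t_j+\epsilon),\qquad Q_j(S_j)\le v_j+\epsilon\qquad(1\le j\le k). \tag{9}$$

*If $(v_j)$ is not attainable, then for some $\epsilon>0$, with high probability, no nested sets satisfy (9).*

*Proof.* Apply Theorem 2(b) with sufficiently high accuracy. Take $S_j=T_1\cup\dots\cup T_j$ and the weight vector $Uc_j$. For regular criteria, (R2) gives (9).

For a hard-margin criterion, let $(r,b)$ attain (7) at the target law. Apply Lemma 3 to $z=AGUc_j+(b/r)y$ and $\gamma=1/r$, using a separate batch for each $j$. Add the new features to $S_j$ and all later sets. The resulting value is at most $(1+\delta)^2/(\gamma-\delta)^2$, which tends to $r^2$ as $\delta\to0$.

If the second conclusion fails, there is a sequence of matrices in $\mathcal E_N$ and nested sets satisfying (9) with $\epsilon\to0$. Enlarge the sets to prefixes, of lengths $m(t_j+\epsilon)$, of one ranking. Let $T_j$ be their successive differences, and choose unit vectors $w_j$ attaining $Q_j(S_j)$ up to $o(1)$.

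On each $T_j$, choose $k$ orthonormal columns whose span contains the restrictions of $w_1,\dots,w_k$. Then $w_j=Uc_j$ with $c_j$ of the required form. Pass to a subsequence on which $\mu_U$ and all $c_j$ converge. Theorem 2(a) and (R1) show that $(v_j)$ is attainable. ∎

The classifier may be retrained at every budget in this theorem, and its negative part applies to rankings of any computational cost. Define

$$Q^*(t)=\min\{\Psi(\nu):H(\nu)\le t\}.$$

We call the minimizers *optimal laws* at $t$. They exist by compactness and (R1).

**Corollary 5.** *If $\Psi$ is admissible, $t>0$ and $Q^*(t)<\infty$, then $\min_{|S|=m(t)}Q(S)\to Q^*(t)$ in probability.*

*Proof.* By Theorem 4 with $k=1$, it suffices to show that $Q^*$ is left-continuous at $t$. For a regular criterion, mix an optimal law with a small amount of $\pi$. For the hard-margin criterion, feasibility implies $\mathbb EZ>0$. Translating $Z$ by a small amount $-\eta$ then lowers the entropy, and lowers the margin by only $\kappa\eta$. ∎

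Accordingly, call $S$ *$\epsilon$-optimal* at $t$ if $|S|\le m(t+\epsilon)$ and $Q(S)\le Q^*(t)+\epsilon$. With high probability this includes every exact solution of (1) with $m=m(t)$. Call $t$ *active* if $Q^*(t)<\infty$ and every optimal law has entropy exactly $t$.

For $|\rho|\le1$, write $\bar\rho=\sqrt{1-\rho^2}$. The *$\rho$-smoothing* of the law of $(Y,Z)$ is the law of $(Y,\rho Z+\bar\rho\xi)$, where $\xi$ is an independent standard normal. If the original density is $f$, the new density is

$$(y,z)\mapsto\mathbb E f(y,\rho z+\bar\rho\xi). \tag{10}$$

**Theorem 6 (nested or disjoint).** *Let $0<t_1<t_2$ be active for admissible criteria $\Psi_1$ and $\Psi_2$, respectively.*

*(i) Suppose that some optimal law at $t_1$ is a smoothing of an optimal law at $t_2$. Then for every $\epsilon>0$, with high probability, there are $\epsilon$-optimal sets $S_1\subseteq S_2$.*

*(ii) Otherwise, for every $\delta>0$ there is $\epsilon>0$ such that, with high probability, all $\epsilon$-optimal sets $S_1$ at $t_1$ and $S_2$ at $t_2$ satisfy $|S_1\cap S_2|\le\delta N/L$.*

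*Proof.* (i) Let $f_2$ be the density of the second optimal law. Give $(Y,Z_1,Z_2)$ the density $f_2(y,\rho z_1+\bar\rho z_2)$. By (10), $(Y,Z_1)$ has the first optimal law, while $(Y,\rho Z_1+\bar\rho Z_2)$ has the second. Thus $H_{\{1\}}=t_1$ and $H_{\{1,2\}}=t_2$.

The two groups are independent given $Y$ under $\pi$, so

$$H_{\{1\}}+H_{\{2\}}\le H_{\{1,2\}}. \tag{11}$$

Hence (5) holds with $s_1=t_1$ and $s_2=t_2-t_1$. Pad each group with an independent normal coordinate and apply Theorem 4.

(ii) Suppose that the conclusion fails. There is then a sequence of matrices in $\mathcal E_N$ with $o(1)$-optimal sets for which $|S_1\cap S_2|L/N\to s>0$. Put $T_0=S_1\cap S_2$ and $T_i=S_i\setminus T_0$. If $T_i$ is empty, add one unused feature to it.

Choose unit vectors $w_i$ attaining $Q_i(S_i)$ up to $o(1)$. Represent both in a frame with two columns on $T_0$ and one on each of $T_1,T_2$. Pass to a limit law of $(Y,Z_0,Z_1,Z_2)$, where $Z_0\in\mathbb R^2$. It satisfies (5) with group budgets $s,t_1-s,t_2-s$. The limiting scores are

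$$V_i=c_i^\top Z_0+b_iZ_i,\qquad\|c_i\|^2+b_i^2=1.$$

Let $\nu_i$ be the law of $(Y,V_i)$. Data processing gives $H(\nu_i)\le H_{\{0,i\}}\le t_i$, and (R1) shows that $\nu_i$ is optimal. Since $t_i$ is active,

$$H(\nu_i)=H_{\{0,i\}}=t_i. \tag{12}$$

In particular $c_i\ne0$, since otherwise $H(\nu_i)=H_{\{i\}}\le t_i-s$.

Complete $(c_i,b_i)$ to an orthonormal basis of $\mathbb R^3$. By (12) and the chain rule, the other two coordinates of $(Z_0,Z_i)$ in this basis are standard normal and independent of $(Y,V_i)$. Define

$$\chi_i^y(x)=e^{x^2/2}\,\mathbb E[e^{\mathrm ixV_i}\mid Y=y].$$

For $h\in\mathbb R^2$, the variable $h^\top Z_0$ equals $(c_i^\top h)V_i$ plus an independent normal of variance $\|h\|^2-(c_i^\top h)^2$. Consequently,

$$\chi_1^y(c_1^\top h)=e^{\|h\|^2/2}\,\mathbb E[e^{\mathrm ih^\top Z_0}\mid Y=y]=\chi_2^y(c_2^\top h).$$

If $\|c_1\|\ge\|c_2\|$, take $h=xc_1/\|c_1\|^2$. This gives $\chi_1^y(x)=\chi_2^y(\rho x)$ with $\rho=c_1^\top c_2/\|c_1\|^2\in[-1,1]$. So $\nu_1$ is a smoothing of $\nu_2$, contrary to the assumption.

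If $\|c_2\|>\|c_1\|$, the same argument makes $\nu_2$ a smoothing of $\nu_1$. Data processing then gives $t_2\le t_1$, again a contradiction. ∎

**Remark.** Case (i) occurs. Given mean $h$ and variance $v$, the least entropy is $(h^2+v-1-\log v)/2$, attained only by a normal $Z$ independent of $Y$. For the correlation criterion $\Psi=-\mathbb EZ$, the optimal law is therefore $\mathcal N(\sqrt{2t},1)$. For least squares without penalty or intercept, and $\sigma=0$, we have $\Psi=1-(\mathbb EZ)^2/\mathbb EZ^2$. Its optimal laws are $\mathcal N(\pm\sqrt{1-e^{-2t}},e^{-2t})$. In both families, the laws at smaller budgets are smoothings of those at larger budgets.

## 3. Margin Criteria

We now show that margin criteria fall in case (ii). We then measure the cost of keeping an optimal subset, and examine the MKL relaxation.

### 3.1. Disjointness of Near-Optimal Subsets

**Lemma 7.** *For a ridge criterion or the hard-margin criterion, every $t>0$ with $Q^*(t)<\infty$ is active. For a ridge criterion, let $\nu$ be optimal at $t$ and let $(r,b)$ attain (7). Then $r>0$, and the density $f$ of $\nu$ satisfies*

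$$-\log f(y,z)=\beta\,\ell(rz+a_y)+(\text{an affine function of }z),\qquad \mathbb E_\nu Z^2-1=2\beta r^2, \tag{13}$$

*for some $\beta>0$ and constants $a_y$.*

*Proof.* With $r=0$, the objective in (7) is at least $\ell(0)$. This is infinite for the hard margin. For a ridge criterion, $Z\sim\mathcal N(\sqrt{2t},1)$ and a small $r>0$ give a smaller value, because $\ell'(0)<0$. So $r>0$ in both cases.

Replace $Z$ by $\lambda Z$ and $r$ by $r/\lambda$. The loss is unchanged, and the entropy changes by

$$-\log\lambda+(\lambda^2-1)\mathbb EZ^2/2.$$

If $H(\nu)<t$, a value of $\lambda$ slightly above one is feasible and lowers the objective. Hence $t$ is active.

Now take a ridge criterion and any law $\nu'$ of finite entropy. Form $(1-\eta)\nu+\eta\nu'$, and then rescale with $\lambda=1+x\eta$, where $x\in\mathbb R$. Since $\nu$ has a density, its expected loss is differentiable under translation. As $\eta\downarrow0$, the objective changes by

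$$\eta\Big(\int\psi\,d(\nu'-\nu)-2r^2x\Big)+o(\eta),$$

where $\psi(y,z)=\ell(rz+a_y)+cz$. Here $a_y=r(\kappa-1)\mathbb E_\nu Z+yb$, and the constant $c$, which does not depend on $\nu'$, accounts for the change of the mean. By convexity, the entropy changes by at most

$$\eta\big(H(\nu')-t+x(\mathbb E_\nu Z^2-1)\big)+o(\eta).$$

By optimality, the two brackets cannot both be negative. Taking $\nu'=\pi$ and $x$ large shows that $\mathbb E_\nu Z^2>1$. Define $\beta>0$ by the second identity in (13).

If $\beta\int\psi\,d(\nu'-\nu)+H(\nu')-t<0$, some $x$ makes both brackets negative. Thus $\nu$ minimizes $\beta\int\psi\,d\nu'+H(\nu')$ over all laws of finite entropy. By the Gibbs variational principle, $f(y,\cdot)$ is proportional to $e^{-\beta\psi(y,\cdot)}$. ∎

**Theorem 8.** *Let $\Psi$ be a ridge criterion or the hard-margin criterion. Let $0<t_1<t_2$ with $Q^*(t_1)<\infty$. For every $\delta>0$ there is $\epsilon>0$ such that, with high probability, every $\epsilon$-optimal set at $t_1$ shares at most $\delta N/L$ features with every $\epsilon$-optimal set at $t_2$.*

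*For the SVM criterion (6), the conclusion also holds with different fixed parameters $(C,\tau)$ at the two budgets, provided both limiting optima are finite.*

*Proof.* By Lemma 7 and Theorem 6, it suffices to exclude that an optimal law $\nu_1$ is a $\rho$-smoothing of an optimal law $\nu_2$. Suppose that it is. The entropies differ, so $|\rho|<1$. By (10), the density $f_1(y,\cdot)$ is then positive and real analytic.

For the hard margin this is impossible, because $f_1(y,\cdot)$ vanishes on a half-line. For every other SVM loss it contradicts (13), because $\ell$ is nonconstant and vanishes on a half-line. Neither argument uses the criterion at $t_2$, which proves the last assertion.

Consider a general ridge criterion. Smoothing gives $\mathbb E_{\nu_1}Z^2-1=\rho^2(\mathbb E_{\nu_2}Z^2-1)$. By (13), $\rho\ne0$ and

$$\beta_1r_1^2=\rho^2\beta_2r_2^2. \tag{14}$$

Fix $y$ and write $h_i=-\log f_i(y,\cdot)$. By (10), the function $f_1(y,z)\exp(\rho^2z^2/(2\bar\rho^2))$ is the Laplace transform of a positive measure, so it is log-convex. Thus $h_1''\le\rho^2/\bar\rho^2$. By (13), $\ell$ is smooth and $M=\sup\ell''$ is finite. Also $M>0$, since a nonnegative nonconstant function is not affine.

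Put $K=\sup h_2''=\beta_2r_2^2M$. Then $f_2(y,u)=\exp(-Ku^2/2+\varphi(u))$ with $\varphi$ convex. Completing the square in (10) gives

$$f_1(y,z)\ \propto\ \exp\Big(-\frac{\rho^2Kz^2}{2(1+\bar\rho^2K)}\Big)\ \mathbb E\exp\varphi\Big(\frac{\rho z}{1+\bar\rho^2K}+\frac{\bar\rho\,\xi}{\sqrt{1+\bar\rho^2K}}\Big).$$

The last factor is a mixture of log-convex functions of $z$, and is therefore log-convex. Together with (14), this yields

$$\rho^2K=\beta_1r_1^2M=\sup h_1''\le\frac{\rho^2K}{1+\bar\rho^2K}<\rho^2K,$$

a contradiction. ∎

**Remark.** Fix finitely many budgets to which Theorem 8 applies. For small $\epsilon$, with high probability, each ranking has an $\epsilon$-optimal prefix of length $m(t)$ for at most one of these budgets.

The criteria above are training objectives. The next result concerns a true error probability. Take $\sigma=0$ and fix $\eta>0$. Consider a population that is an equal mixture of $N$ Gaussians with covariance $\eta^2I$. Component $n$ has label $y_n$, and its center is $y_n$ times row $n$ of $G$. The least error of a linear classifier on $S$ is $Q(S)$ for

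$$\Psi(\nu)=\inf_b\ \mathbb E_\nu\Phi\big(-(Z+Yb)/\eta\big).$$

**Corollary 9.** *For this population error, the conclusion of Theorem 6(ii) holds for all $0<t_1<t_2$.*

*Proof.* The integrands are uniformly bounded and Lipschitz, so $\Psi$ is regular. An optimal law has error below $1/2$, so its infimum is attained at a finite $b$. The law then minimizes $\int\psi\,d\nu$ over $\{H\le t\}$, where $\psi=\Phi(-(z+yb)/\eta)$.

The laws with conditional densities proportional to $e^{-\beta\psi}$ escape to $+\infty$ as $\beta\to\infty$. Their entropy thus passes continuously from zero to infinity. The one with entropy $t$ is the unique minimizer, by the Gibbs principle. In particular, $t$ is active.

If this bounded density were a smoothing with $|\rho|<1$, the Gaussian kernel in (10) would extend it to an entire function of modulus at most $e^{O(1+|z|^2)}$. The entire function $-\beta\psi(y,\cdot)$ would then have real part at most $O(1+|z|^2)$. The Borel–Carathéodory inequality would make it a polynomial, which it is not. ∎

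### 3.2. The Cost of Keeping an Optimal Subset

Take the hard-margin criterion with $\sigma=0$. The value $\gamma^{-2}$ corresponds to margin $\gamma$ on features scaled to unit variance. Let $\Lambda=-\log\Phi$, which is decreasing and strictly convex. If $Z+Yb\ge\gamma$ almost surely, then

$$H(\nu)\ge\tfrac12\big(\Lambda(b-\gamma)+\Lambda(-b-\gamma)\big)\ge\Lambda(-\gamma)=:t(\gamma). \tag{15}$$

Equality holds exactly when $b=0$ and $\nu$ is $\pi$ conditioned on $Z\ge\gamma$. Thus $t(\gamma)$ is the least budget for margin $\gamma>0$. For $\gamma'>\gamma$, and standard normal $Z$, define

$$D(\gamma,\gamma')=\inf_{0\le\rho<1}\mathbb E\Big[\Lambda\Big(\frac{\rho Z-\gamma'}{\bar\rho}\Big)\ \Big|\ Z\ge\gamma\Big]. \tag{16}$$

**Theorem 10.** *Let $\sigma=0$ and $0<\gamma<\gamma'$. The hard-margin values $(\gamma^{-2},\gamma'^{-2})$ are attainable at budgets $(t(\gamma),t(\gamma)+s)$ if $s>D(\gamma,\gamma')$, and are not attainable if $s<D(\gamma,\gamma')$. For every $\gamma>0$,*

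$$\lim_{\gamma'\downarrow\gamma}\frac{D(\gamma,\gamma')}{t(\gamma')-t(\gamma)}=c_*:=\min_{a>0}\frac1a\int_{-a}^\infty\Lambda(x)\,dx\ \ge\ \log2+\sqrt{2/\pi}\ >\ 1.49 .$$

Numerical integration gives $c_*\approx1.67$.

*Proof.* For attainability, condition a normal $Z_1$ on $Z_1\ge\gamma$. Given $Z_1$, condition a normal $Z_2$ on $\rho Z_1+\bar\rho Z_2\ge\gamma'$. Then $H_{\{1\}}=t(\gamma)$, and $H_{\{1,2\}}-H_{\{1\}}$ is the expectation in (16). Inequality (11) supplies the remaining constraint.

Conversely, let $V_1,V_2$ be the scores of an attaining law. By (15), $V_1$ is the conditioned normal and is independent of $Y$. Write $V_2=\rho V_1+\bar\rho V'$, where $V'$ is the score in an orthogonal unit direction. We have $V_2+Yb\ge\gamma'$ for some $b$. Considering a label with $Yb\le0$ excludes $|\rho|=1$. The chain rule gives

$$s\ge\mathbb E\,\Lambda\big((\rho V_1+Yb-\gamma')/\bar\rho\big).$$

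By convexity we may set $b=0$. Since $V_1>0$, a negative $\rho$ is worse than $\rho=0$. Thus $s\ge D(\gamma,\gamma')$.

Put $\delta=\gamma'-\gamma$, so that $t(\gamma')-t(\gamma)\sim\delta\phi(\gamma)/\Phi(-\gamma)$. For $\rho>0$ and $a=(\gamma'-\rho\gamma)/\bar\rho$, the expectation in (16) equals

$$\frac{\bar\rho}{\rho\,\Phi(-\gamma)}\int_{-a}^\infty\Lambda(x)\,\phi\big(\gamma+\bar\rho(x+a)/\rho\big)\,dx.$$

Taking $\bar\rho=\delta/a_0$ gives $a\to a_0$. Minimizing over $a_0$ shows that the upper limit of the ratio is at most $c_*$.

Next choose $\rho$ attaining (16) within $o(\delta)$. The expectation tends to zero, which forces $\rho\to1$. Hence $\bar\rho a\to0$, and also $\bar\rho a\ge\delta$. For fixed $K$, the argument of $\phi$ tends to $\gamma$ uniformly on $[-a,K]$. Moreover,

$$\frac1a\int_{-a}^K\Lambda\ \ge\ c_*\,\frac{\int_0^K\Lambda}{\int_0^\infty\Lambda}.$$

Letting $K\to\infty$ proves the matching lower limit.

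Finally, $\Lambda(x)\ge\Phi(-x)$, and convexity gives $\Lambda(-x)\ge\log2+\sqrt{2/\pi}\,x$. So the quantity minimized in $c_*$ is at least $\log2+(a+1/a)/\sqrt{2\pi}$. ∎

### 3.3. Comparison with Multiple Kernel Learning

Let $m=m(t)$. The dual of the MKL relaxation maximizes

$$2e^\top\alpha-\tau\|\alpha\|^2-R(\alpha)^2,\qquad R(\alpha)=\max_{|S|=m}\|G_S^\top A\alpha\|/\sqrt N, \tag{17}$$

over the feasible set of (6). The algorithm of Xu et al. (2009) finds the maximizer $\hat\alpha$ and returns a set attaining $R(\hat\alpha)$. The correlation filter returns the $m$ features with the largest $|x_i^\top y|$.

**Theorem 11.** *Let $0<C<\infty$, $\tau>0$ and $t>0$. Let $\nu_t$ be the law with $Z\sim\mathcal N(\sqrt{2t},1)$ independent of $Y$. For both algorithms, with any rule for breaking ties,*

$$\omega(S)/N\to\Psi_\ell(\nu_t)>Q^*(t)\qquad\text{in probability}.$$

*Proof.* Put $h=\sqrt{2t}$. Corollary 5 for the correlation criterion gives

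$$\max_{|S|=m}\|G_S^\top e\|/N\to h.$$

In particular $R(e)/\sqrt N\to\kappa h$.

Apply Lemma 1 to $K$ disjoint batches with $a=(h-\eta)e$. This gives $K$ unit vectors $w_l$, each with at most $m$ nonzero entries. The average of the vectors $Gw_l$ is within $(1+o_P(1))\sqrt{N/K}$ of $a$. Each $l$ satisfies $R(\alpha)\ge\alpha^\top AGw_l/\sqrt N$. Average these inequalities, and then let $K\to\infty$ and $\eta\to0$. Writing $\bar\alpha=e^\top\alpha/N$, we obtain

$$R(\alpha)/\sqrt N\ge\kappa h\bar\alpha-o_P(1)$$

uniformly for $0\le\alpha\le C$. Thus (17), divided by $N$, is at most

$$2\bar\alpha-(\tau+\kappa^2h^2)\bar\alpha^2-\tau\|\alpha-\bar\alpha e\|^2/N+o_P(1).$$

Let $\alpha_*=\min\{C,(\tau+\kappa^2h^2)^{-1}\}$. The feasible vector $\alpha_*e$ attains the maximum of this bound up to $o_P(1)$. Hence $\|\hat\alpha-\alpha_*e\|=o_P(\sqrt N)$. By the uniform bound $\|G_S\|_{\rm op}\le K_t\sqrt N$, the set chosen by MKL satisfies $\|G_S^\top e\|/N\to h$. The correlation filter has the same property.

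Consider any sequence of sets with this property and matrices in $\mathcal E_N$. Let $w_0$ be the unit vector on $S$ proportional to $G_S^\top e$. Extend it to a two-column frame whose span contains an optimal SVM direction on $S$. Every limit law has entropy at most $t=h^2/2$ and $\mathbb EZ_1=h$. It must therefore be $\pi$ translated by $(h,0)$.

So the limiting law of the optimal score is $\mathcal N(h',1)$ with $|h'|\le h$. Since $\ell$ is nonincreasing, (R1) gives $\liminf Q(S)\ge\Psi_\ell(\nu_t)$. Since $\ell$ is Lipschitz, using $w_0$ gives the reverse bound.

Finally, $\nu_t$ is not optimal, because its log-density is affine and (13) would force $\ell$ to be affine. ∎

**Remark.** Theorem 4 with $k=1$ comes arbitrarily close to $Q^*(t)$ in linear time. In this model, the gap in Theorem 11 is therefore not due to computational hardness.

## 4. Conclusion

In the Gaussian model (2)–(3), margin-based feature selection is non-monotonic in a strong sense. Changing the budget by any fixed factor forces almost every feature of a near-optimal subset to be replaced. A smoothing relation between optimal score distributions decides when this happens, and entropy inequalities describe everything that a ranking can attain at finitely many budgets. These results support the motivation of Xu et al. (2009), although their relaxation does not realize the available gain in this model.

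The results are asymptotic, and we give no rates. They assume independent features with weak signals, and do not cover a few dominant features or budgets $m$ and $m+1$. Apart from Corollary 9, they concern training objectives. Whether the dichotomy persists for correlated features, or when $d$ is proportional to $N$, remains open.
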